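# How Many Dimensions Survive a Velocity Trust Region? Sharp Bounds for Exact Flow Matching Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Deviation clipping stabilizes reinforcement learning for flow models by keeping the velocity field within a fixed distance of a reference. Its known KL guarantee also needs derivative bounds, which clipping does not enforce. We ask how much diversity the radius alone protects when both fields are exact flow matching fields, measuring diversity by the Rényi dimension of order $q$. For Euclidean radius $\varepsilon$ and a reference of min-entropy dimension $d$, the policy retains at least $(d-q\varepsilon^2)_+$ dimensions if $q\le\max\{1,\sqrt d/\varepsilon\}$, and at least $\frac q{q-1}(\sqrt d-\varepsilon)_+^2$ otherwise.

Our main result is a matching construction for every *smoothed* reference, meaning a Gaussian blur of a compactly supported law within a $d$-dimensional subspace. The additive gap is at most $q/(q-1)$ for $q>1$, and $O(\varepsilon\sqrt{\log\varepsilon})$ for $q\le1$ and $\varepsilon\ge2$. For the same references, once $\min\{q,1\}\varepsilon^2\ge d+4$, we determine the smallest dimension up to a factor polynomial in $\varepsilon$. In particular, for full-dimensional smoothed references in high dimension, an RMS radius $\rho\le1$ protects a fraction $1-\rho^2+o(1)$ of the information dimension, and no more.

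## 1 Introduction

Reward fine-tuning of flow models tends to be unstable and to reduce sample diversity. FlowSRL (Anonymous, 2027) addresses the instability with deviation clipping. Its first theorem shows that, under idealized updates with clip radius $\rho$ and penalty $\lambda$, the velocity on $\mathbb R^D$ stays within Euclidean distance $\varepsilon=\sqrt D\rho/(1+\lambda)$ of the reference. Its third theorem bounds both KL divergences between the outputs by
$$e^L(2\sqrt D+H)\varepsilon+\tfrac12e^{3L}\varepsilon^2,$$
where $L$ bounds the Jacobians of the fields and $H$ bounds the gradients of their divergences.

As its authors note, clipping controls neither $L$ nor $H$. For arbitrary fields, uniform closeness alone is known to be insufficient (Li et al., 2024). However, the other ingredient of FlowSRL suggests a substitute for smoothness. Its learned baseline is designed so that the update follows the flow matching fields of reward-tilted distributions. Such fields are very rigid, because one distribution determines them at every noise level. This leads to our question: *if the policy is an exact flow matching field, what does the trust region guarantee?*

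A change of measure shows that the policy loses at most $\varepsilon^2$ nats per unit of logarithmic resolution. The difficulty is to decide whether this can happen. An extremal policy must use almost the whole radius at typical inputs and most small scales, without exceeding it at even one exponentially unlikely input. For the analogous problem about Bloch functions in the disk, the corresponding elementary bound is not sharp (Hedenmalm, 2020). We show that in high dimension our bound is asymptotically sharp at every Rényi order. The worst-case spectrum turns out to be that of Gaussian multiplicative chaos.

**Contributions.** All results concern exact flow matching policies. *(i)* We give a dimension guarantee that needs no derivative bounds. *(ii)* For every smoothed reference, we construct policies that nearly attain it. *(iii)* For these references, past the radius where the guarantee vanishes, we prove that a positive dimension survives and identify its exponential rate. *(iv)* At any fixed RMS radius $\rho\le1$ and large $D$, we obtain policies that are singular to a full-dimensional smoothed reference, together with the optimal growth rate of both KL divergences as the noise is removed.

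## 2 Background

**Flow matching.** All laws have finite first moment, and $|\cdot|$ is the Euclidean norm. For independent $X\sim\mu$ and $Z\sim\mathcal N(0,I_D)$, the flow matching field is
$$v^\mu(x,t)=\mathbb E[Z-X\mid(1-t)X+tZ=x].$$
Put $\sigma=t/(1-t)$ and $Y=X+\sigma Z$. The density of $Y$ is $\mu_\sigma=\mu*\varphi_\sigma$, where $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2I)$ density. The posterior mean of $X$ is $m_\mu(y,\sigma)=y+\sigma^2\nabla\log\mu_\sigma(y)$, and $v^\mu=(x-m_\mu)/t$ at $y=x/(1-t)$.

**The trust region.** Let $\mathcal T_\varepsilon(\nu)$ be the set of laws $\mu$ with $|v^\mu(x,t)-v^\nu(x,t)|\le\varepsilon$ for all $x$ and all $t\in(0,1)$. Membership is equivalent to either of
$$|m_\mu-m_\nu|\le\varepsilon t,\qquad\Big|\nabla\log\frac{\mu_\sigma}{\nu_\sigma}\Big|\le\frac{\varepsilon}{\sigma(1+\sigma)}\qquad\text{everywhere.}\tag{1}$$

**Rényi dimensions.** Partition space into grid cubes $Q$ of side $r$. For $0<q\le\infty$, define
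$$H_q(\mu,r)=\frac1{1-q}\log\sum_Q\mu(Q)^q,\qquad\dim_q\mu=\liminf_{r\to0}\frac{H_q(\mu,r)}{\log(1/r)},$$
with Shannon entropy at $q=1$ and min-entropy at $q=\infty$. We write $\overline{\dim}_q$ for the limit superior. Order 1 is the information dimension, and order 2 governs how often two samples nearly coincide. We write $R_q(a\|b)=\frac1{q-1}\log\int a^qb^{1-q}$, with $R_1=\mathrm{KL}$. At $q=\infty$, we read $q/(q-1)$ as 1.

**Smoothed references.** We call $\nu$ a *smoothed reference of dimension $d$* if it is supported on $\mathbb R^d\subseteq\mathbb R^D$ and equals $\nu_0*\mathcal N(0,\tau^2I_d)$ there. Here $d\ge1$, $\tau>0$, and $\nu_0$ is any law on a ball $\{|a|\le B\}$. All Rényi dimensions of such a reference equal $d$.

## 3 The Worst-Case Dimension in a Trust Region

We state the guarantee first (Section 3.1), then the constructions that match it (Section 3.2), and then the behavior at large radii (Section 3.3).

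### 3.1 A Guarantee Without Smoothness

Define
$$\Psi_q(d,\varepsilon)=\begin{cases}(d-q\varepsilon^2)_+,&q\le\max\{1,\sqrt d/\varepsilon\},\\[2pt]\frac q{q-1}(\sqrt d-\varepsilon)_+^2,&\text{otherwise.}\end{cases}$$

**Theorem 1** (Dimension guarantee, proof in Section B.1). *Let $\nu$ be any law and let $\mu\in\mathcal T_\varepsilon(\nu)$. For $0<q<\infty$ and $0<t<1$,*
$$\max\{R_q(\mu_\sigma\|\nu_\sigma),R_q(\nu_\sigma\|\mu_\sigma)\}\le q\varepsilon^2\big(\log(1/t)-1+t\big).\tag{2}$$
*If $\dim_\infty\nu\ge d$, then $\dim_q\mu\ge\Psi_q(d,\varepsilon)$ for every $0<q\le\infty$.*

The proof uses standard tools. Its role is to set the target for the next result.

### 3.2 The Guarantee Is Sharp

Let $\mathfrak d_q=\inf\{\dim_q\mu:\mu\in\mathcal T_\varepsilon(\nu)\}$.

**Theorem 2** (Matching policies, proof in Sections B.2–B.4). *For every smoothed reference of dimension $d$,*
$$0\le\mathfrak d_q-\Psi_q(d,\varepsilon)\le\begin{cases}q/(q-1),&1<q\le\infty,\ \varepsilon>0,\\[2pt]8\varepsilon\sqrt{q\log\varepsilon}+2,&0<q\le1,\ \varepsilon\ge2.\end{cases}$$
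*The same holds if $\mathfrak d_q$ is defined using $\overline{\dim}_q$.*

For $q>1$, the policy has a power-law singularity along a subspace of codimension about $\min\{d,q^2\varepsilon^2\}$. For $q\le1$, it collapses about $\min\{d,q\varepsilon^2\}$ coordinates at small scales. An outright collapse would violate (1) at inputs far from the remaining mass. We prevent this by adding rare jumps of every small length, in a covering set of directions. They cap the velocity at every input and carry almost no entropy.

### 3.3 Beyond the Critical Radius

The bound $\Psi_q$ vanishes when $\min\{q,1\}\varepsilon^2\ge d$. Past this point, the answer is governed by the chi-square rate function $I(x)=\frac12(x-1-\log x)$.

**Theorem 3** (Surviving dimension, proof in Sections B.4 and B.5). *There is a universal $c>0$ such that, for every smoothed reference of dimension $d$ and every $0<q\le\infty$ with $K:=\min\{q,1\}\varepsilon^2\ge d+4$,*
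$$c\,\varepsilon^{-6}e^{-dI(K/d)}\le\mathfrak d_q\le33\,\varepsilon^{10}e^{-dI(K/d)}.$$

Thus the rare jumps are necessary, and our construction uses them at the optimal exponential rate.

## 4 Consequences for Deviation Clipping

**The default radius.** Table 1 evaluates Theorem 2 at FlowSRL's default radius $\rho=0.7$, with $\lambda=0$ and a $16\times64\times64$ latent space.

Table 1: **Worst-case dimension** for a smoothed reference with $d=D=65{,}536$ and $\varepsilon=179.2$.

| Order $q$ | $1/2$ | $1$ | $2$ | $\infty$ |
|---|---|---|---|---|
| $\mathfrak d_q$ is at least | 49,479 | 33,423 | 11,796 | 5,898 |
| $\mathfrak d_q$ is at most | 51,791 | 36,691 | 11,799 | 5,900 |

An RMS radius scales with the ambient dimension, while the protection depends on the intrinsic one. For $q\ge1$ the critical RMS radius is $\sqrt{d/D}$. If $d=10{,}000$ in the same latent space, Theorem 3 gives $\mathfrak d_1<e^{-5000}$.

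**The two KL divergences.** Exact flow matching cannot replace the smoothness assumptions in FlowSRL's KL theorem. What remains is (2), and its leading constant is optimal for KL.

**Corollary 4** (Proof in Section B.6). *Fix $\rho\in(0,1]$ and $\beta\in(0,1)$, and let $\varepsilon=\rho\sqrt D$. For all large $D$ and every smoothed reference $\nu$ of dimension $D$, there are $\mu,\mu'\in\mathcal T_\varepsilon(\nu)$, both singular to $\nu$, with*
$$\liminf_{t\to0}\frac{\mathrm{KL}(\mu_\sigma\|\nu_\sigma)}{\log(1/t)}\ge\beta\varepsilon^2,\qquad\liminf_{t\to0}\frac{\mathrm{KL}(\nu_\sigma\|\mu'_\sigma)}{\log(1/t)}\ge\beta\varepsilon^2.$$

**Collapse at unit scale.** Dimension describes fine resolutions, but the same construction also gives a collapse that is visible in a single sample.

**Corollary 5** (Proof in Section B.6). *Fix $\rho>0$ and $0<\beta<\min\{1,\rho^2/2\}$. There is $c>0$ such that, for all large $D$, some $\mu\in\mathcal T_{\rho\sqrt D}(\mathcal N(0,I_D))$ satisfies $\mathbb E_\mu|(X_1,\dots,X_{\lfloor\beta D\rfloor})|\le e^{-cD}$.*

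At $\rho=0.7$ and large $D$, this pins 24% of the coordinates exponentially close to zero.

## 5 Conclusions

For exact flow matching policies and smoothed references, we have determined the worst-case Rényi dimension in a velocity trust region, up to the errors in Theorems 2 and 3. Our examples show what the trust region permits. We do not claim that FlowSRL training converges to them. They imply that a substantially stronger diversity guarantee must use something besides the radius, such as the architecture or an entropy bonus. The true size of the additive gap for $q\le1$ remains open.

# Appendix

## A Related Work

**Velocity error and KL divergence.** Su et al. (2025) and FlowSRL bound KL linearly in a small velocity error under derivative assumptions. The preprint arXiv:2612.42058 obtains sharp exponents for fields with Hölder divergence, and Li et al. (2024) show that uniform closeness alone is insufficient. These works allow general perturbed fields. We require both fields to be exact, and we assume no derivative bounds.

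**Accumulation across noise levels.** Giapitzakis et al. (2026) and Wang and Zhang (2026) show that logarithmic accumulation of mean-square score error is unavoidable. Their lower bounds hold up to constant factors. Our constraint holds at every input, and we obtain the leading constant. The case $q=1$ of (2) follows from the identity of Verdú (2010), and Wu and Verdú (2011) relate denoising error to information dimension.

**Singular measures.** The logarithmic gradient of a heat extension is a classical tool in the study of weights (Fefferman et al., 1991; Bortz et al., 2021). Llorente and Nicolau (2004) connect related square functions to entropy, and doubling measures can have arbitrarily small dimension (Wu, 1998). We know of no earlier sharp relation between the gradient bound and the dimension. For $\varepsilon^2<d$, the formula $\Psi_q$ is the known spectrum of multiplicative chaos with parameter $\sqrt2\,\varepsilon$ (see Rhodes and Vargas, 2014), although our proofs do not use chaos measures.

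**Borrowed ideas.** Our jump dictionary resembles a sparse regression code (Venkataramanan et al., 2014). The use of geometric noise to compare a law with its translates is familiar from differential privacy (Ghosh et al., 2012). Section B.5 uses Stein's method of integration by parts.

## B Proofs and Derivations

Constants $C$ and $O(1)$ may depend on all fixed parameters and laws, but never on the resolution or the location.

### B.1 Theorem: The radius bounds the loss of dimension

We use three elementary properties of $H_q$. It is nonincreasing in $q$. The quantity $\frac{q-1}qH_q=-\log\|(\mu(Q))_Q\|_{\ell^q}$ is nondecreasing for $q>1$. Changing $r$ by a bounded factor changes $H_q$ by $O(1)$.

We also need to compare cubes with Gaussian smoothing. Let $h_q(u)=\frac1{1-q}\log\int u^q$ and $h_\infty(u)=-\log\sup u$. For $y$ in a cube $Q$ of side $\sigma$,
$$C^{-1}\mu(Q)\le\sigma^D\mu_\sigma(y)\le C\sum_{n\in\mathbb Z^D}e^{-|n|}\mu(Q+\sigma n).$$
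Summing over cubes, with subadditivity of $x^q$ for $q<1$ and Minkowski's inequality for $q>1$, gives
$$H_q(\mu,\sigma)=h_q(\mu_\sigma)+D\log(1/\sigma)+O(1),\qquad q\ne1.\tag{3}$$

*Proof of Theorem 1.* Draw $X\sim\nu$ and observe $\xi_\omega=\omega X+W'_\omega$, where $W'$ is an independent Brownian motion and $\omega=\sigma^{-2}$. Then $\xi_\omega/\omega$ has density $\nu_\sigma$, and $d\xi=m_\nu\,d\omega+dW$ for the innovation Brownian motion $W$. By Itô's formula, the likelihood ratio of the two priors is
$$\frac{\mu_\sigma}{\nu_\sigma}(\xi_\omega/\omega)=e^{S_\omega-\langle S\rangle_\omega/2},\qquad S_\omega=\int_0^\omega(m_\mu-m_\nu)\cdot dW.$$
Since $t=1/(1+\sqrt\omega)$, condition (1) gives
$$\langle S\rangle_\omega\le\varepsilon^2\int_0^\omega\frac{da}{(1+\sqrt a)^2}=2\varepsilon^2\big(\log(1/t)-1+t\big).$$
The $q$-th power of the likelihood ratio is the mean-one martingale $e^{qS-q^2\langle S\rangle/2}$ multiplied by $e^{q(q-1)\langle S\rangle/2}$. Taking expectations bounds $R_q(\mu_\sigma\|\nu_\sigma)$ as claimed for $q\ne1$. Monotonicity in $q$ gives the case $q=1$, and the symmetry of (1) gives the other direction.

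For $q\ne1$, replacing $\nu_\sigma$ by its supremum and using (3) yields
$$R_q(\mu_\sigma\|\nu_\sigma)\ge h_\infty(\nu_\sigma)-h_q(\mu_\sigma)=H_\infty(\nu,\sigma)-H_q(\mu,\sigma)+O(1).\tag{4}$$
Hence $\dim_q\mu\ge d-q\varepsilon^2$ for finite $q\ne1$. Letting $q\downarrow1$ covers order 1. If $q>p:=\sqrt d/\varepsilon>1$, then
$$\tfrac{q-1}q\dim_q\mu\ge\tfrac{p-1}p(d-p\varepsilon^2)=(\sqrt d-\varepsilon)^2.$$
In all remaining cases $\Psi_q=0$. ∎

### B.2 Lemma: Fine structure can be planted in any smoothed reference

Our constructions are supported on $\mathbb R^d$. The other coordinates then play no role in (1), so we work in $\mathbb R^d$ and write $\nu(x)$ for the reference density.

Call a nonzero measure $f$ *$b$-tame* if $f_s=f*\varphi_s$ is finite and $s|\nabla f_s|\le bf_s$ everywhere, for all $0<s\le1$. Tameness is preserved by translations, by positive combinations with finite smoothings, and by products with Lebesgue measure.

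**Lemma 6.** *Let $\nu$ be a smoothed reference and let $0<b<\varepsilon$. There are $s_0,\eta>0$ with the following property. If $f$ is $b$-tame, $|f_{s_0}-1|\le\eta$ and $|\nabla f_{s_0}|\le\eta$, then the law $\mu(dx)\propto\nu(x)f(dx)$ belongs to $\mathcal T_\varepsilon(\nu)$.*

*Proof.* Since $f_{s_0}$ is bounded, $f$ has uniformly bounded mass on unit cubes. So $\mu$ is well defined and has all moments.

Fix $y$ and $\sigma$. Put $s^{-2}=\sigma^{-2}+\tau^{-2}$ and $z_a=s^2(y/\sigma^2+a/\tau^2)$, so that
$$\varphi_\tau(x-a)\varphi_\sigma(y-x)=\varphi_{\sqrt{\sigma^2+\tau^2}}(y-a)\,\varphi_s(x-z_a).$$
Define probability measures $w(da)\propto\varphi_{\sqrt{\sigma^2+\tau^2}}(y-a)\nu_0(da)$ and $w'(da)\propto f_s(z_a)w(da)$. Then
$$m_\nu=\int z_a\,dw,\qquad m_\mu=\int\big(z_a+s^2\nabla\log f_s(z_a)\big)\,dw'.$$
Subtracting gives
$$|m_\mu-m_\nu|\le s^2\sup|\nabla\log f_s|+s^2B\tau^{-2}\|w'-w\|_1.\tag{5}$$

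Choose $s_0<\min\{1,\tau\}$ with $(b+2s_0B/\tau^2)(1+s_0)\le\varepsilon$. For $s\le s_0$, the right side of (5) is at most $\varepsilon s/(1+s)$. This is at most $\varepsilon t$ because $s\le\sigma$.

For $s_0<s<\tau$, both bounds on $f_{s_0}$ pass to $f_s$ by convolution. The right side of (5) is then at most $(\tau^2+2B)\eta/(1-\eta)$. For small $\eta$ this is at most $\varepsilon s_0/(1+s_0)\le\varepsilon t$. ∎

### B.3 Theorem: Power laws are nearly extremal for $q>1$

*Proof of Theorem 2 for $q>1$.* Let $q'=q/(q-1)$ and $z=\min\{q\varepsilon,\sqrt d\}$, so that
$$\Psi_q=d-z^2+q'(z-\varepsilon)_+^2.$$
Set $k=\lceil z^2\rceil\le d$ and $n=k-1$. If $n=0$, then $\Psi_q+q'\ge d$ and $\mu=\nu$ suffices. Otherwise choose $0<b<\min\{\varepsilon,\sqrt n\}$ and put $a=2b\sqrt n-b^2\in(0,n)$.

We claim that $|x|^{-a}dx$ on $\mathbb R^k$ is $b$-tame. Its smoothing at scale $s$ is $s^{-a}u(|y|/s)$ for a positive, decreasing function $u$, with $u$ and $u'$ bounded. The heat equation gives
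$$u''+(r+n/r)u'+au=0.$$
Therefore $g=-u'/u\ge0$ satisfies $g(0)=0$ and
$$g'=g^2-(r+n/r)g+a\le g^2-2\sqrt n\,g+a=(g-b)(g-2\sqrt n+b).$$
Comparison with the constant solution $b$ shows that $g\le b$, which proves the claim.

Now take $f=(1+\eta'|(x_1,\dots,x_k)|^{-a})\,dx$ on $\mathbb R^d$. For small $\eta'>0$, Lemma 6 gives $\mu\in\mathcal T_\varepsilon(\nu)$. There are at least $C^{-1}r^{-(d-k)}$ grid cubes in $[0,r]^k\times[0,1]^{d-k}$, and each has $\mu$-mass at least $C^{-1}r^{d-a}$. Consequently
$$\overline{\dim}_q\mu\le d-k+q'(k-a)=d-k+q'(\sqrt n-b)^2+q'.$$
Let $b\uparrow\min\{\varepsilon,\sqrt n\}$. Since $n\le z^2\le k$, the limit is at most $\Psi_q+q'$. ∎

### B.4 Theorem: Rare jumps are nearly extremal for $q\le1$

**Proposition 7.** *Let $\nu$ be a smoothed reference of dimension $d$, let $0<q\le1$, and put $K=q\varepsilon^2$. For every integer $1\le k\le\min\{d,K-4\}$, some $\mu\in\mathcal T_\varepsilon(\nu)$ satisfies*
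$$\overline{\dim}_q\mu\le d-k+33\,\varepsilon^{10}e^{-kI(K/k)}.$$

*Proof.* Set
$$\zeta=\sqrt{1-k/K},\qquad\delta=\frac1{2K},\qquad\ell=\tfrac12\zeta^2\varepsilon^2(1-\delta)^4.$$

**The directions.** For a unit vector $e'\in\mathbb R^k$, the cap $\{e:e\cdot e'\ge\zeta\}$ has uniform probability at least $(1-\zeta^2)^{k/2}/(2k)$, as one sees by comparing it with its flat base. The sphere has a $\zeta\delta$-net of size at most $(3/(\zeta\delta))^k$, and $\log(3/(\zeta\delta))\le\log(3K^{3/2})\le K$. Drawing directions at random and taking a union bound over the net gives unit vectors $e_1,\dots,e_N$ with
$$N\le3K^3(K/k)^{k/2},\qquad\max_i\,e_i\cdot x\ge\zeta(1-\delta)|x|\quad\text{for all }x.$$
Since $q\ell\ge(K-k)/2-1\ge1$, we obtain
$$\frac N{e^{q\ell}-1}\le6e\,K^3e^{-kI(K/k)}.\tag{6}$$

**The measure.** Let $G_{ji}$ be independent, with $\mathbb P(G_{ji}=n)=(1-e^{-\ell})e^{-n\ell}$ for $n\ge0$. Let $\kappa$ be the law of
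$$U=\sqrt{2\ell}\,\sum_{j\ge0}e^{-\delta j}\sum_{i=1}^NG_{ji}\,e_i.$$
By Minkowski's inequality, the series converges and $U$ has all moments.

**Tameness.** Let $z=\sqrt{2\ell}\,e^{-\delta j}e_i$. Conditionally on $G_{ji}\ge1$, the variable $U$ has the unconditional law of $U+z$. Hence $\kappa_s(y)\ge e^{-\ell}\kappa_s(y-z)$ for all $y$ and $s$.

The function $\log\kappa_s(y)+|y|^2/(2s^2)$ is a log-Laplace transform and so is convex. This gives
$$\log\kappa_s(y-z)\ge\log\kappa_s(y)-z\cdot\nabla\log\kappa_s(y)-\frac{|z|^2}{2s^2}.$$
The two inequalities together imply
$$-z\cdot\nabla\log\kappa_s(y)\le\ell+\frac{|z|^2}{2s^2}.$$
Given $s\le1$, choose $j$ with $|\log(e^{-\delta j}/s)|\le\delta/2$, and choose the $e_i$ best aligned with $-\nabla\log\kappa_s(y)$. Then
$$s|\nabla\log\kappa_s(y)|\le\frac{\sqrt{2\ell}\cosh(\delta/2)}{\zeta(1-\delta)}=\varepsilon(1-\delta)\cosh(\delta/2)=:b<\varepsilon.$$

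**Planting.** For $h>0$, define the $b$-tame periodic measure
$$f=\Big(h^k\sum_{n\in\mathbb Z^k}\kappa(\cdot-hn)\Big)\otimes\mathrm{Leb}_{d-k}.$$
By Poisson summation, $h^k\sum_n\varphi_{s_0}(\cdot-hn)\to1$ uniformly in $C^1$ as $h\to0$. Convolving with $\kappa$ preserves this. We fix $h$ small enough for Lemma 6 and obtain $\mu\in\mathcal T_\varepsilon(\nu)$.

**Counting cubes.** Let $0<p<1$ and $A(p)=-\log(1-e^{-p\ell})$. The order-$p$ entropy of one $G_{ji}$ is
$$E_p=\frac{A(p)-A(1)}{1-p}+A(1)\le\frac{1+\ell}{e^{p\ell}-1}.$$
For $r<1$, put $j_*=\lceil\delta^{-1}\log(1/r)\rceil$. Conditionally on the $Nj_*$ variables with $j<j_*$, the law of $U$ is a translate of that of $e^{-\delta j_*}U$. Since $e^{-\delta j_*}\le r$ and $U$ has all moments, the $p$-th powers of its masses on $r$-cubes sum to at most $C$. Subadditivity of $x^p$ now gives
$$\sum_{Q'\subset\mathbb R^k}\kappa(Q')^p\le Ce^{(1-p)Nj_*E_p}.$$
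Take $r$ with $h/r$ an integer, and group the cubes of $\mathbb R^d$ into period cells $P$ of side $h$. Using subadditivity once more,
$$\sum_Q\mu(Q)^p\le C\Big(\sum_P\sup_P\nu^p\Big)\,r^{-(1-p)(d-k)}\sum_{Q'\subset\mathbb R^k}\kappa(Q')^p.$$
The sum over $P$ is finite because $\nu$ has Gaussian tails. Therefore
$$\overline{\dim}_p\mu\le d-k+\frac{N(1+\ell)}{\delta(e^{p\ell}-1)}.$$
Take $p=q$ if $q<1$, and let $p\uparrow1$ if $q=1$. By (6) and $1+\ell\le\varepsilon^2$, the last term is at most $12eK^4\varepsilon^2e^{-kI(K/k)}\le33\varepsilon^{10}e^{-kI(K/k)}$. ∎

*Proof of Theorem 2 for $q\le1$.* Let $\Delta=8\sqrt{K\log\varepsilon}$ and $k=\min\{d,\lfloor K-\Delta\rfloor\}$. If $k\le0$, then $K<\Delta+1$ and $\mu=\nu$ suffices. Otherwise $K\ge1$, so $\Delta\ge4$ and Proposition 7 applies. The inequality $I(x)\ge(x-1)^2/(4x)$ for $x\ge1$ gives
$$kI(K/k)\ge\frac{(K-k)^2}{4K}\ge16\log\varepsilon.$$
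Hence $\overline{\dim}_q\mu\le d-k+33\varepsilon^{-6}\le(d-K)_++\Delta+2$. ∎

The upper bound in Theorem 3 is Proposition 7 with $k=d$, combined with $\dim_q\le\dim_1$ when $q>1$.

### B.5 Theorem: A positive dimension always survives

*Proof of the lower bound in Theorem 3.* Let $\mu\in\mathcal T_\varepsilon(\nu)$. By (1), the component of $m_\mu$ normal to $\mathbb R^d$ has length at most $\varepsilon\sigma$. Also $\mathbb E|X-m_\mu(Y,\sigma)|\le2\sigma\mathbb E|Z|$. Letting $\sigma\to0$ shows that $\mu$ is supported on $\mathbb R^d$, so we may assume $D=d$.

Write $M=\mathbb E[Z\mid Y]=-\sigma\nabla\log\mu_\sigma(Y)$. Since $|\nabla\log\nu_\sigma(y)|\le(|y|+B)/\tau^2$, condition (1) gives
$$|M|\le\varepsilon+\sigma(|Y|+B)/\tau^2.\tag{7}$$
Put $\bar q=\min\{q,1\}$, $\theta=1/\varepsilon$ and $r_1=\varepsilon+2\theta$. Let $J(r)=dI(\bar qr^2/d)$ when $\bar qr^2\ge d$, and $J(r)=0$ otherwise. Then $J'(r)=(\bar qr-d/r)_+\le r$. As $\varepsilon^2\ge5$,
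$$J(r_1+\theta)\le J(\varepsilon)+4=dI(K/d)+4.\tag{8}$$

**Orders $q\ge1$.** It suffices to bound $\dim_\infty\mu$. We show that a smoothed version of the mass near any point $x_*$ decays like a power of the scale. Define
$$W=\frac{Y-x_*}\sigma,\qquad\psi=e^{-(|W|-r_1)_+/\theta},\qquad F(\sigma)=\mathbb E\psi.$$
With $X$ and $Z$ fixed, $\sigma\partial_\sigma W=Z-W$. Differentiating and then conditioning on $Y$ gives
$$\sigma F'(\sigma)=\theta^{-1}\,\mathbb E\Big[\psi\,\mathbf 1_{|W|>r_1}\Big(|W|-\frac W{|W|}\cdot M\Big)\Big].$$
Let $\sigma_1=c_1/(1+|x_*|)$, with $c_1>0$ small and independent of $x_*$. For $\sigma\le\sigma_1$, inequality (7) gives $|M|\le\varepsilon+\theta/2+\theta|W|/(2r_1)$. Thus $|W|-|M|\ge\theta$ whenever $|W|>r_1$, and so
$$\sigma F'\ge\mathbb E[\psi\mathbf 1_{|W|>r_1}].$$

Given $X$, the vector $W$ is a standard Gaussian shifted by $z=(X-x_*)/\sigma$. The density of $|W|$ relative to that of $|Z|$ is $\Lambda(r)=e^{-|z|^2/2}\,\mathbb E\cosh(r\,z\cdot e)$, with $e$ uniform on the sphere. It is nondecreasing in $r$. With
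$$2\alpha:=\mathbb E\big[e^{-(|Z|-r_1)/\theta}\mathbf 1_{|Z|>r_1}\big]\le1,$$
we get
$$\mathbb E[\psi\mathbf 1_{|W|>r_1}\mid X]\ge2\alpha\Lambda(r_1)\ge2\alpha\,\mathbb P(|W|\le r_1\mid X).$$
It follows that $\sigma F'\ge\alpha F$ for $\sigma\le\sigma_1$. Since $F\le1$, we have $F(\sigma)\le(\sigma/\sigma_1)^\alpha$ for all $\sigma$.

A cube $Q\ni x_*$ of side $\sigma\le1$ therefore satisfies $\mu(Q)\le CF(\sigma)\le C\sigma^\alpha(1+|x_*|)^\alpha$. Markov's inequality also gives $\mu(Q)\le C/(1+|x_*|)$. Combining these yields $\mu(Q)^{1+\alpha}\le C\sigma^\alpha$, so $\dim_\infty\mu\ge\alpha/2$.

By Stirling's formula, the density of $|Z|$ is at least $e^{-J(r)}/(3r)$ for $r^2\ge d$. Integrating over $[r_1,r_1+\theta]$ and using (8) gives $\alpha\ge c\varepsilon^{-2}e^{-dI(K/d)}$ with $c$ universal.

**Orders $q<1$.** Write $u=\mu_\sigma$. Let $\mathbb E_*$ denote expectation after reweighting the law of $(X,Z)$ by $u(Y)^{q-1}$. The density of $Y$ becomes proportional to $u^q$, and conditional laws given $Y$ do not change.

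We first check integrability. At $\sigma=1$, condition (1) gives $\mu_1\le Ce^{\varepsilon|y|}\nu_1$, so $\mu$ has all moments. Consequently, for every $m$ and all $\sigma\le1$,
$$u(y)\le C_m\sigma^{-d}(1+|y|)^{-m},\qquad\int u^q\ge(\sup u)^{q-1}\ge C^{-1}\sigma^{d(1-q)}.\tag{9}$$
Jensen's inequality gives $\mathbb E[|Z|^2\mid Y]\le2\log\big((2\pi\sigma^2)^{-d/2}/u(Y)\big)$. Together with (9), this justifies the differentiation and integration by parts below.

For a Lipschitz vector field $g$, integration by parts in $z$ gives
$$\mathbb E_*\operatorname{div}g(Z)=\mathbb E_*\big[g(Z)\cdot(Z-(1-q)M)\big].\tag{10}$$
Taking $g(z)=z$ shows that $\mathbb E_*|Z|^2-d=(1-q)\mathbb E_*|M|^2$. Hence
$$\sigma\partial_\sigma h_q(u)=\frac q{1-q}\big(\mathbb E_*|Z|^2-d\big)=d-V(\sigma),\qquad V(\sigma):=\mathbb E_*|Z-M|^2.$$
By (3), $\dim_q\mu\ge\liminf_{\sigma\to0}V(\sigma)$, so it remains to bound $V$.

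Since $Z-M$ has conditional mean zero given $Y$, identity (10) implies
$$\mathbb E_*[\operatorname{div}g(Z)-qZ\cdot g(Z)]=(1-q)\,\mathbb E_*\big[(g(Z)-g(M))\cdot(Z-M)\big]\le\operatorname{Lip}(g)\,V.$$
Choose $g(z)=w(|z|)z$, where $w(r)=(1+r^2)e^{J(r)}$ for $r\le r_1$ and $w(r)=w(r_1)$ beyond. Then $\operatorname{Lip}(g)\le(3+r_1^2)w(r_1)$. For $r=|z|<r_1$,
$$\operatorname{div}g-qz\cdot g=w(r)(d-qr^2)_++2r^2e^{J(r)}\ge1.$$
For $r>r_1$ the left side is at least $1-w(r_1)r^2$. Therefore
$$1\le w(r_1)\Big((3+r_1^2)V+\mathbb E_*\big[|Z|^2\mathbf 1_{|Z|>r_1}\big]\Big).$$

On the event $|M|\le r_1-\theta$, the inequality $|Z|>r_1$ implies $|Z|\le r_1\varepsilon|Z-M|$. On the complementary event we use $|Z|^2\le2|Z-M|^2+2|M|^2$. There (7) forces $|Y|>\theta\tau^2/\sigma-B$, so by (7) and (9) the contribution of $|M|^2$ tends to zero. We conclude that
$$1\le w(r_1)\big((3+r_1^2+r_1^2\varepsilon^2)V+o(1)\big).$$
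Using $r_1\le2\varepsilon$ and (8) gives $\liminf V\ge c\varepsilon^{-6}e^{-dI(K/d)}$ with $c$ universal. ∎

### B.6 Derivation: Singular policies and collapse at unit scale

*Proof of Corollary 4.* Fix $q\in(0,1)$. Theorem 2 and (4) give a policy $\mu$ with
$$\liminf_{t\to0}\frac{R_q(\mu_\sigma\|\nu_\sigma)}{\log(1/t)}\ge q\varepsilon^2-8\varepsilon\sqrt{q\log\varepsilon}-3=(q-o(1))\varepsilon^2$$
as $D\to\infty$. For large $D$ this is positive. Data processing then gives $R_q(\mu\|\nu)=\infty$, which for $q<1$ means that $\mu$ and $\nu$ are mutually singular. Finally,
$$\mathrm{KL}(\mu_\sigma\|\nu_\sigma)\ge R_q(\mu_\sigma\|\nu_\sigma),\qquad\mathrm{KL}(\nu_\sigma\|\mu_\sigma)\ge R_{1-q}(\nu_\sigma\|\mu_\sigma)=\tfrac{1-q}qR_q(\mu_\sigma\|\nu_\sigma).$$
Choose $q>\beta$ for the first policy and $q<1-\beta$ for the second. ∎

*Proof of Corollary 5.* Let $\varepsilon=\rho\sqrt D$. Build $\kappa$ as in Section B.4 with $q=1$, $k=\lfloor\beta D\rfloor$ and radius $\varepsilon/\sqrt2$. Take $f=\kappa\otimes\mathrm{Leb}_{D-k}$, without periodizing, and let $\mu\propto\varphi_1f$.

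Formula (5) applies with $B=0$ and $s=\sigma/\sqrt{1+\sigma^2}\le\min\{1,\sqrt2\,t\}$. It gives $|m_\mu-m_\nu|\le s\varepsilon/\sqrt2\le\varepsilon t$, so $\mu$ lies in the trust region.

Since $K/k\to\rho^2/(2\beta)>1$, inequality (6) gives, for large $D$,
$$\mathbb E|U|\le\frac{\sqrt{2\ell}}{1-e^{-\delta}}\cdot\frac N{e^\ell-1}\le e^{-cD}.$$
Under $\mu$, the first $k$ coordinates have the law of $U$ reweighted by $e^{-|U|^2/2}$. This weight decreases with $|U|$, so it cannot increase the mean of $|U|$. ∎
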